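# The critical dimension of learned importance sampling in posterior predictive evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple Monte Carlo estimates of predictive posterior densities (PPDs) deteriorate rapidly with dimension, test set size, and train–test mismatch. Agrawal and Domke proposed to use importance sampling instead, with a proposal learned at test time. We determine when this works for Gaussian proposals in logistic regression and related models with random features. With $d$ parameters and $N\gg d$ observations, the optimal error at every Monte Carlo sample size is governed by one explicit number $\kappa\asymp d^3/N^2$. If $d\ll N^{2/3}$, a single sample is enough, even under mismatch. If $d\gg N^{2/3}$, then $e^{(1+o(1))\kappa}$ samples are necessary for every Gaussian proposal and sufficient for a learned one. In particular, the posterior is asymptotically Gaussian in total variation if and only if $d^3/N^2\to0$. Earlier guarantees require $d\ll N^{1/2}$.

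## 1 Introduction

Approximate inference methods are often ranked by the density they assign to held-out data. If $q_{\mathcal D}$ approximates the posterior given training data $\mathcal D$, the predictive posterior density of test data $\mathcal D^*$ is $\mathrm{PPD}=\int p(\mathcal D^*|z)\,q_{\mathcal D}(z)\,dz$. The usual estimators have the form

$$R_K=\frac1K\sum_{k=1}^K\frac{p(\mathcal D^*|z_k)\,q_{\mathcal D}(z_k)}{r(z_k)},\qquad z_1,\dots,z_K\sim r. \tag{1}$$

We call $\pi(z)=p(\mathcal D^*|z)q_{\mathcal D}(z)/\mathrm{PPD}$ the *target*, and study the evaluation error

$$\mathrm{Err}_K(r)=\log \mathrm{PPD}-\mathbb E\log R_K .$$

This error is nonnegative and nonincreasing in $K$, and $\mathrm{Err}_1(r)=\mathrm{KL}(r\|\pi)$ [6].

Agrawal and Domke [1] studied the naive choice $r=q_{\mathcal D}$. They write its signal-to-noise ratio (SNR) as $\sqrt K/\sqrt{e^{2\delta}-1}$ and show that $\delta$ grows with three factors: mismatch, dimension, and the relative size of the test set. Their remedy, *learned importance sampling* (LIS), chooses $r$ at test time to maximize the importance weighted bound $\mathbb E\log R_M$. In their logistic regression experiments, a learned Gaussian is unharmed by mismatch or by more test data. Its SNR drops about tenfold, however, when the dimension goes from 10 to 100. They give no guarantee for LIS, and note that their closed-form analysis does not reach this model.

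This leaves two questions. Which of the three factors survive learning? And at what dimension do Gaussian proposals stop working? Existing theory points to $d\approx\sqrt N$, where the Laplace approximation fails [15] and the guarantees for Gaussian variational inference (VI) end [18]. We show that the answer is $d\approx N^{2/3}$.

Our first contribution (Section 2) covers log-concave targets whose curvature is nearly constant on a region that holds their mass. For these targets we find the optimal error over all Gaussian proposals, at every $K$. It depends only on the smallest KL divergence from a Gaussian to $\pi$, which may be arbitrarily large.

Our second contribution (Section 3) computes that divergence for generalized linear models throughout the range $d=o(N)$. It has order $d^3/N^2$, with an explicit constant. Mismatch changes only the constant, and a large test set helps. This also settles the critical dimension for asymptotic normality of the logistic regression posterior.

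Our final contribution (Section 4) identifies what learning adds. For $\sqrt N\ll d\ll N^{2/3}$, the Laplace proposal needs $e^{cd^2/N}$ samples. After a closed-form shift of its mean, it needs one.

## 2 Analysis with a locally quadratic target

All statements concern sequences of problems, along which $d$ may grow. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.** Targets $\pi\propto e^{-V}$ on $\mathbb R^d$ are *locally quadratic* if $V$ is convex and $C^2$ and the following holds. In affine coordinates where the mode is $0$ and $\nabla^2V(0)=I$,

$$\nabla^2V\preceq LI\ \text{ everywhere},\qquad \|\nabla^2V(z)-I\|\le\varepsilon\ \text{ for }|z|\le\omega,$$

where $L$ is a constant, $\varepsilon\to0$, and $\omega^2/d\to\infty$. Let $B=\{|z|\le\omega/2\}$. Gaussians $\mathcal N(\mu,\Sigma)$ are *regular* if, in the same coordinates, $|\mu|^2=O(d)$ and $\|\Sigma-I\|\to0$.

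Such a target can be far from every Gaussian, because small changes in curvature accumulate over $d$ directions. Our results compare its importance weights with log-normal weights, whose error is

$$g_K(\kappa)=-\mathbb E\log\frac1K\sum_{k=1}^Ke^{\sqrt{2\kappa}\,\xi_k-\kappa},\qquad \xi_k\overset{\text{iid}}{\sim}\mathcal N(0,1).$$

We have $g_1(\kappa)=\kappa$. As $\kappa\to\infty$, uniformly in $K$,

$$g_K(\kappa)=\big(\sqrt\kappa-\sqrt{\log K}\big)_+^2+o(\kappa). \tag{2}$$

This is the formula of the random energy model [12]; Lemma 9 includes a proof.

**Theorem 2.** *Let $\pi$ be locally quadratic, let $r$ be regular, and put $\kappa=\mathrm{KL}(r\|\pi)$.*

- *(a) $\mathrm{Var}_r\log(\pi/r)=2\kappa+o(1+\kappa)$.*
- *(b) $\mathrm{Err}_K(r)=g_K(\kappa)+o(1+\kappa)$, uniformly in $K$.*
- *(c) If $\kappa\to\infty$ and $\log K\ge(1+\gamma)\kappa$ for a fixed $\gamma>0$, then $R_K/\mathrm{PPD}\to1$ in probability.*
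- *(d) Set the terms of (1) with $z_k\notin B$ to zero. The resulting estimator has relative bias $o(1)$ and SNR $\sqrt K/\sqrt{e^{2\delta}-1}$, where $\delta=\kappa+o(1+\kappa)$.*

The proof is in Appendix B. The restriction in (d) is needed because tails of negligible mass can make the variance infinite.

The next result optimizes over all Gaussians, regular or not. Let $r_{\rm VI}$ minimize $\mathrm{KL}(r\|\pi)$ over Gaussians, and let $\kappa^*$ be the minimum. Thus $r_{\rm VI}$ is the LIS proposal for $M=1$.

**Theorem 3.** *Let $\pi$ be locally quadratic. Then $r_{\rm VI}$ exists and is regular, and the following hold uniformly in $K$.*

- *(a) For each fixed $\beta\in(0,1)$,*
$$\sup_{r\ \mathrm{Gaussian}}\ \log\int\pi^\beta r^{1-\beta}\le-\beta(1-\beta)\kappa^*+o(1+\kappa^*).$$
- *(b) Every mixture $r$ of $J$ Gaussians satisfies*
$$\mathrm{Err}_K(r)\ge\big(\sqrt{\kappa^*}-\sqrt{\log K}\big)_+^2-\log J-o(1+\kappa^*).$$
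- *(c) $\inf_{r\ \mathrm{Gaussian}}\mathrm{Err}_K(r)=g_K(\kappa^*)+o(1+\kappa^*)$.*

The proof is in Appendix C. By Theorem 2(b), the single proposal $r_{\rm VI}$ attains (c) for every $K$. Training with $M>1$ therefore gains nothing at leading order. Mixtures gain nothing either, unless the number of components is exponential in $\kappa^*$.

## 3 Analysis with generalized linear models

Let $\ell_i(u)=-\log p(y_i|u)$, and consider targets $\pi\propto e^{-V}$ with

$$V(z)=\tfrac12(z-\mu_0)^\top\Lambda(z-\mu_0)+\sum_{i=1}^N\ell_i(x_i^\top z). \tag{3}$$

This covers both settings of [1].

- With **exact inference**, the quadratic term is the prior. The sum runs over $\mathcal D+\mathcal D^*$, so $N=|\mathcal D|+|\mathcal D^*|$. If $\mathcal D^*$ is empty, $\pi$ is the ordinary posterior.
- With **Gaussian approximate inference**, we condition on $\mathcal D$. The quadratic term comes from $q_{\mathcal D}$, and $N=|\mathcal D^*|$.

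**Assumption 4.** We have $N\to\infty$ and $d/N\to0$. The pairs $(x_i,y_i)$ are independent but need not be identically distributed. For a constant $C_0$:

1. Each $x_i$ satisfies a log-Sobolev inequality with constant $C_0$. Also $|\mathbb Ex_i|\le C_0$ and $\mathbb Ex_ix_i^\top\succeq I/C_0$.
2. Each $\ell_i$ is convex, its derivatives of orders 2, 3 and 4 are bounded by $C_0$, and $\mathbb E\,\ell_i'(0)^4\le C_0$.
3. The pair $(\mu_0,\Lambda)$ is nonrandom, and $0\preceq\Lambda\preceq C_0NI$. There is a point $z_0$ with $|z_0|\le C_0$, $\mathbb E\nabla V(z_0)=0$, and $H_0:=\mathbb E\nabla^2V(z_0)\succeq NI/C_0$.

Condition 1 allows well-conditioned Gaussian features, an intercept, and covariate shift. The model need not be correct, and training and test labels may follow different rules.

For logistic regression, condition 2 and the lower bound on $H_0$ are automatic. If also $\Lambda\succeq cNI$ and $|\mu_0|=O(1)$, then $|z_0|=O(1)$ for every distribution of the labels, because $\ell_i'$ is bounded.

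Define

$$\kappa_N=\frac1{12}\sum_{i=1}^N\mathbb E\Big[\ell_i'''(x_i^\top z_0)^2\,\big(x_i^\top H_0^{-1}x_i\big)^3\Big]. \tag{4}$$

Below, $o_P$ and $O_P$ refer to the randomness of the data. Proposals may depend on the data in any way.

**Theorem 5.** *Under Assumption 4, the target is locally quadratic on events of probability tending to one, and $\kappa^*=\kappa_N+o_P(1+d^3/N^2)$. Consequently, uniformly in $K$,*

$$\inf_{r\ \mathrm{Gaussian}}\mathrm{Err}_K(r)=g_K(\kappa_N)+o_P(1+d^3/N^2),$$

*and the same formula holds for $\mathrm{Err}_K(r_{\rm VI})$.*

**Corollary 6.** *Take logistic regression under Assumption 4, with $|z_0|\ge1/C_0$. Then $\kappa_N\asymp d^3/N^2$, and the following limits hold in probability.*

- *(a) Suppose $d^3/N^2\to0$. Then $\mathrm{Err}_K(r)\to0$ for all $K\ge M\ge1$ and every $r$ with $\mathrm{Err}_M(r)\le\mathrm{Err}_M(r_{\rm VI})$. This includes any maximizer of the LIS objective over Gaussians.*
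- *(b) Suppose $d^3/N^2\to\infty$, and fix $\gamma\in(0,1)$. If $\log K\le(1-\gamma)\kappa_N$, then $R_K/\mathrm{PPD}\to0$ for every Gaussian proposal. If $\log K\ge(1+\gamma)\kappa_N$, then $R_K/\mathrm{PPD}\to1$ for $r_{\rm VI}$.*
- *(c) The distance $\inf_{r\ \mathrm{Gaussian}}\mathrm{TV}(\pi,r)$ tends to $0$ if and only if $d^3/N^2\to0$. It tends to $1$ if $d^3/N^2\to\infty$.*

The proofs are in Appendix D. To interpret (4), note that one observation has leverage of order $d/N$. It skews the target along its own feature direction by an amount of order $(d/N)^{3/2}$. A fitted Gaussian absorbs the resulting changes in mean and covariance, but not the skewness. There are more feature directions than dimensions, yet their third tensor powers are nearly orthogonal. The $N$ squared skewnesses therefore add, giving $N(d/N)^3$.

> **Example.** Take well-specified logistic regression with $x_i\sim\mathcal N(0,I)$, prior $\mathcal N(0,I)$, and a true parameter of fixed norm $b>0$. Let $|\mathcal D|=n$ and $|\mathcal D^*|=\rho n$, with $\rho>0$ fixed and $1\ll d\ll n$. Write $\sigma$ for the sigmoid and let $\xi\sim\mathcal N(0,1)$.
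>
> The Fisher information is $\mathbb E\sigma'(b\xi)\,I$ plus a matrix of rank one. By Lemmas 11 and 14, Gaussian VI on $\mathcal D$ has a consistent mean, and its precision is $n(1+o_P(1))$ times this information. So (4) gives
> $$\kappa_N\sim\frac{\mathbb E[\sigma''(b\xi)^2]}{12\,(\mathbb E\sigma'(b\xi))^3}\cdot\frac{d^3}{n^2}\cdot\begin{cases}(1+\rho)^{-2}&\text{for exact inference,}\\ \rho\,(1+\rho)^{-3}&\text{for Gaussian VI.}\end{cases}$$
> The first expression decreases in $\rho$, and the second decreases for $\rho>1/2$. For the naive estimator, the approximation $\delta\approx\frac d2\log\frac{1+\rho}{\sqrt{1+2\rho}}$ of [1] increases in $\rho$ and does not improve with $n$.

## 4 Importance sampling without learning

Optimizing a proposal at test time has a cost, so it is natural to ask whether a closed form would do. Let $\hat z$ be the mode of $\pi$ and $\hat H=\nabla^2V(\hat z)$. Define

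$$r_{\rm Lap}=\mathcal N(\hat z,\hat H^{-1}),\qquad r_{\rm shift}=\mathcal N\Big(\hat z-\tfrac12\hat H^{-1}\sum_{i}\ell_i'''(x_i^\top\hat z)\,(x_i^\top\hat H^{-1}x_i)\,x_i,\ \hat H^{-1}\Big).$$

The shift is the classical first-order correction from the posterior mode to the posterior mean [20, 17].

**Theorem 7.**

- *(a) In the setting of Corollary 6, suppose $d^2/N\to\infty$. There is $c>0$ such that, with probability tending to one, $\mathrm{Err}_K(r_{\rm Lap})\ge cd^2/N$ for all $K\le e^{cd^2/N}$.*
- *(b) Under Assumption 4, if $d^3/N^2\to0$, then $\mathrm{KL}(r_{\rm shift}\|\pi)\to0$ in probability.*

The proof is in Appendix E. The barrier at $\sqrt N$ is thus caused by centering at the mode. Part (b) is a Bernstein–von Mises theorem with an explicit Gaussian. By Corollary 6(c), no other Gaussian extends its range in logistic regression.

## 5 Discussion

**Conclusions.** In these models, dimension is the only one of the three factors that remains an obstacle after learning. It enters through $d^3/N^2$ in place of $d$. Theorem 2 also gives a diagnostic: half the variance of the *log* weights predicts the logarithm of the required sample size.

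**Limitations.** The results are asymptotic. They assume $d=o(N)$, bounded signal, and independent features. The experiments of [1] reuse the training features at test time, so the comparison with them is only qualitative. Normalizing flows are not covered. We analyze the optimum of the LIS objective, not the stochastic optimizer. For $1<M<K$ we only place its error between $g_K(\kappa_N)$ and $g_M(\kappa_N)$, up to the stated remainder. When $z_0=0$, the logistic constant (4) vanishes and we do not determine the threshold.

**Related Works.** The closest results are those of Katsevich [15, 16] on the Laplace approximation and of Katsevich and Rigollet [18] on Gaussian VI. Their guarantees require $d^2\ll N$. Appendix A gives more detail.

## A Related Works

Posterior normality in growing dimension was proved under roughly $d^4\ll N$ by Ghosal [14], $d^3\ll N$ by Spokoiny [22], and $d^2\ll N$ by Katsevich [16]. Katsevich [15] showed that the last condition is necessary for the Laplace approximation to a population version of the logistic posterior. Theorem 7(a) concerns the actual posterior. Katsevich and Rigollet [18] exploited the fact that the VI optimality conditions remove the first two Hermite components of the log weight, and we use the same fact.

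The exponent $3/2$ appears in other problems. Portnoy [21] found it for the likelihood ratio statistic, and Chen, Pedrotti, and Whalley [10] meet it in bounds for unadjusted Langevin. A cubic term in a log density ratio also decides when a Wishart matrix looks Gaussian [5].

Chatterjee and Diaconis [9] and Block and Shetty [3] express the sample size for a given proposal through the law of its weights. Daudel et al. [11] analyze importance weighted bounds when the weights are approximately log-normal. Here we derive that law for posteriors and optimize over proposals. That a small Hessian forces approximate normality is the idea behind Chatterjee's second-order Poincaré inequalities [8]. For exponential moments we use the stochastic control method of Föllmer, Boué–Dupuis, and Lehec [19].

Markov chain methods have polynomial cost for well-conditioned log-concave targets [7, 13]. Our lower bounds restrict Gaussian proposals and their mixtures, not computation in general.

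## B Proof for Theorem 2

Constants $c,C>0$ may change from line to line and do not depend on $d$ or $K$. To prove a statement uniformly in $K$, we take an arbitrary sequence of values of $K$ and pass to subsequences.

**Lemma 8.** *Let $g\sim\mathcal N(0,I)$, let $f$ be $C^2$ with $\|\nabla^2f\|\le\eta<1$, and put $v=\mathrm{Var}f(g)$. Then*

$$\frac{v}{2(1+\eta)}\le\log\mathbb Ee^{f(g)}-\mathbb Ef(g)\le\frac v{2(1-\eta)}.$$

*Proof.* We use two facts from [19]. If $W$ is a Brownian motion, $u$ is adapted, and $U=\int_0^1u_t\,dt$, then the law of $W_1+U$ has KL divergence at most $\frac12\mathbb E\int_0^1|u_t|^2dt$ from $\mathcal N(0,I)$. Conversely, every law of finite divergence arises in this way, on a suitable filtered space, with equality. The Gibbs variational principle then gives

$$\log\mathbb Ee^{f(g)}=\sup_u\ \mathbb E\Big[f(W_1+U)-\tfrac12\int_0^1|u_t|^2dt\Big].$$

Let $m_t=\mathbb E[\nabla f(W_1)|\mathcal F_t]$. Itô's formula gives $f(W_1)-\mathbb Ef=\int m_t\cdot dW_t$, so $\mathbb E\int|m_t|^2dt=v$. By Taylor's theorem and $|U|^2\le\int|u_t|^2dt$,

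$$\Big|\mathbb Ef(W_1+U)-\mathbb Ef(W_1)-\mathbb E\int m_t\cdot u_t\,dt\Big|\le\frac\eta2\,\mathbb E\int|u_t|^2dt.$$

The upper bound follows from $m\cdot u-\frac{1-\eta}2|u|^2\le\frac{|m|^2}{2(1-\eta)}$. For the lower bound take $u=m/(1+\eta)$. ∎

For a positive random variable $w$, let $\bar w$ be the mean of $K$ independent copies. For $\beta\in(0,1)$, Jensen's inequality and subadditivity of $x^\beta$ give

$$e^{\beta\,\mathbb E\log\bar w}\le\mathbb E\bar w^\beta\le K^{1-\beta}\,\mathbb Ew^\beta. \tag{5}$$

**Lemma 9.** *Suppose $\mathbb Ew=1$ and, for every fixed real $\lambda$,*

$$\log\mathbb Ew^\lambda=\kappa\lambda(\lambda-1)+o(1+\kappa). \tag{6}$$

*Then $-\mathbb E\log\bar w=g_K(\kappa)+o(1+\kappa)$ uniformly in $K$. Moreover, (2) holds, and $g_K$ is 1-Lipschitz.*

*Proof.* Taking $\lambda=\pm1$ gives $\mathbb Ee^{|\log w|}\le e^{C(1+\kappa)}$, so $\mathbb E(\log w)^2\le C(1+\kappa)^2$. Apply Jensen's inequality to the negative part of $\log\bar w$, and use $(\log x)^2\le x$ for $x\ge1$. This gives

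$$\mathbb E(\log\bar w)^2\le1+\mathbb E(\log w)^2\le C(1+\kappa)^2. \tag{7}$$

*Case 1: $\kappa$ converges.* By (6), $w$ and $w'=e^{\sqrt{2\kappa}\xi-\kappa}$ have the same limit in law, and both have bounded second moments. They can therefore be coupled so that $\mathbb E|w-w'|\to0$, and then $\mathbb E|\bar w-\bar w'|\to0$. By (7), both logarithms are tight and uniformly integrable. Hence $\mathbb E|\log\bar w-\log\bar w'|\to0$.

*Case 2: $\kappa\to\infty$.* Assume $\sqrt{(\log K)/\kappa}\to b\in[0,\infty]$. We show that $-\mathbb E\log\bar w/\kappa\to(1-b)_+^2$. Applying this to both $w$ and $w'$ proves the first claim and (2).

If $b<1$, then (5) bounds the lower limit by $1-\beta-(\beta^{-1}-1)b^2$, which tends to $(1-b)^2$ as $\beta\to b$. If $b\ge1$, use $-\mathbb E\log\bar w\ge0$.

For the upper limit, fix $0\le\beta<\min(b,1)$ and a small $\tau>0$. Under the law tilted by $w^\beta$, (6) and Chernoff's bound give $(\log w)/\kappa\to2\beta-1$ in probability. Undoing the tilt,

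$$\mathbb P\big(\log w\ge\kappa(2\beta-1-\tau)\big)\ge e^{-\kappa(\beta^2+\tau+o(1))}.$$

Among $K'=\lceil e^{\kappa(\beta^2+2\tau)}\rceil\le K$ copies, one lies in this event with probability tending to one. The logarithm of their mean is then at least $-\kappa((1-\beta)^2+3\tau+o(1))$. By (7), the complementary event contributes $o(\kappa)$ to the expectation. Now use monotonicity in $K$, and let $\tau\to0$ and $\beta\to\min(b,1)$. If $b=0$, use $K'=1$ and $(\log w)/\kappa\to-1$.

Finally, Gaussian integration by parts gives $g_K'(\kappa)=\mathbb E\sum_kp_k^2\in[0,1]$, where $p_k$ are the normalized log-normal weights. ∎

The next lemma replaces $\pi$ by a target whose curvature is nearly constant everywhere. We use the coordinates of Definition 1 and set $V(0)=0$. For small $\varepsilon$, convexity along rays gives

$$|z|^2/4\le V(z)\le|z|^2\ \text{ on }B,\qquad V(z)\ge\omega|z|/8\ge\omega^2/16\ \text{ on }B^c. \tag{8}$$

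**Lemma 10.** *There is $\tilde\pi\propto e^{-\tilde V}$ with $\tilde V=V$ on $B$ and $\|\nabla^2\tilde V-I\|\le C\varepsilon$ everywhere. The quantities $\pi(B^c)$, $\tilde\pi(B^c)$, and $\mathrm{TV}(\pi,\tilde\pi)$ are at most $e^{-c\omega^2}$.*

*If $r$ is regular and $\kappa=\mathrm{KL}(r\|\pi)$, then $\kappa=O(d)$, $r(B^c)\le e^{-c\omega^2}$, and $\mathbb E_r\log^2(\pi/\tilde\pi)\to0$. Under $r$, the weight $\tilde w=\tilde\pi/r$ satisfies (6), and $\mathrm{Var}\log\tilde w=2\kappa+o(1+\kappa)$.*

*Proof.* Let $u=V-|z|^2/2$. On $|z|\le\omega$ we have $|u|\le\varepsilon\omega^2$, $|\nabla u|\le\varepsilon\omega$, and $\|\nabla^2u\|\le\varepsilon$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1/2$ and vanishes beyond $1$. Then $\tilde V=|z|^2/2+\chi(|z|/\omega)\,u$ has the stated Hessian bound, and it also satisfies (8).

By (8), eventually $\int_Be^{-V}\ge1$, while

$$\int_{B^c}e^{-V}\le e^{-\omega^2/32}\int e^{-\omega|z|/16}dz\le e^{-\omega^2/32}\big(C\sqrt d/\omega\big)^d\le e^{-\omega^2/32}.$$

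The same holds for $\tilde V$. This proves the tail and total variation bounds. It also shows that the two normalizing constants have ratio $1+o(1)$.

Now let $r$ be regular. We have $\mathbb E_rV=O(d)$ and $\log\int e^{-V}=O(d)$, and the entropy of $r$ is $O(d)$. So $\kappa=O(d)$. Gaussian concentration gives $r(B^c)\le e^{-c\omega^2}$. Since $|V-\tilde V|\le C|z|^2\mathbf 1_{B^c}$, Cauchy–Schwarz gives $\mathbb E_r(V-\tilde V)^2\le Cd^2e^{-c\omega^2}\to0$. In particular, $\tilde\kappa:=\mathrm{KL}(r\|\tilde\pi)=\kappa+o(1)$.

The function $f(g)=\log\tilde w(\mu+\Sigma^{1/2}g)$ has Hessian $I-\Sigma^{1/2}\nabla^2\tilde V\,\Sigma^{1/2}$, whose norm is uniformly $o(1)$. Also $\mathbb Ee^f=1$ and $\mathbb Ef=-\tilde\kappa$. Lemma 8 applied to $f$ gives $\mathrm{Var}f=(2+o(1))\tilde\kappa$. Applied to $\lambda f$, it gives (6). ∎

**Proof of Theorem 2.** Let $w=\pi/r$, so that $R_K/\mathrm{PPD}=\bar w$. Let $\tilde S$ be the mean of $\tilde w$ over the same samples. Then $\mathbb E|\bar w-\tilde S|\le2e^{-c\omega^2}$.

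(a) By Lemma 10, the standard deviations of $\log w$ and $\log\tilde w$ differ by $o(1)$.

(b) The bound (7) holds for $\tilde S$, and by (a) it holds for $\bar w$ too. Since $1+\kappa=o(\omega^2)$, it implies $(\log\tilde S)/\omega^2\to0$ in probability. Hence $\bar w/\tilde S\to1$ in probability. So $(\log\bar w-\log\tilde S)/(1+\kappa)$ tends to zero in probability, and by (7) in mean. Apply Lemma 9 to $\tilde w$.

(c) For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$ [2]. With $t=\min(\gamma,1)/2$, this gives

$$\mathbb E|\tilde S-1|^{1+t}\le8K^{-t}\,\mathbb E\tilde w^{1+t}\le 8e^{-\kappa t(\gamma-t)+o(\kappa)}\to0.$$

(d) The relative bias has size $\pi(B^c)$. By (6) and Cauchy–Schwarz, $\mathbb E[\tilde w^2\mathbf 1_{B^c}]\le e^{C(1+\kappa)-c\omega^2}\to0$. Since $\mathbb E\tilde w^2\ge1$,

$$e^{2\delta}=\frac{\mathbb E[w^2\mathbf 1_B]}{\pi(B)^2}=(1+o(1))\,\mathbb E\tilde w^2=e^{2\kappa+o(1+\kappa)}.\qquad∎$$

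## C Proof for Theorem 3

We start with a compactness observation, for a fixed target and fixed $\beta\in(0,1)$. Suppose the parameters $(\mu,\Sigma)$ of $r$ leave every compact subset of $\mathbb R^d\times\{\Sigma\succ0\}$. Along subsequences there are sets $E$ with $\pi(E)\to1$ and $r(E)\to0$. Take large balls if the mean or a variance diverges, and complements of thin slabs if a variance vanishes. Hölder's inequality gives

$$\int\pi^\beta r^{1-\beta}\le r(E)^{1-\beta}+\pi(E^c)^\beta\to0.$$

So this integral attains its maximum over Gaussians. Since $\mathrm{KL}(r\|\pi)\ge-2\log\int\sqrt{\pi r}$, the minimizer $r_{\rm VI}$ also exists.

We also use the Hermite expansion $f=\sum_kf_k$ of a function of $g\sim\mathcal N(0,I)$. Whenever the derivatives involved are square integrable,

$$\mathbb Ef_k^2=\frac1{k!}\|\mathbb E\nabla^kf\|_F^2,\qquad\mathbb E\|\nabla^3f\|_F^2=\sum_{k\ge3}k(k-1)(k-2)\,\mathbb Ef_k^2. \tag{9}$$

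**Lemma 11.** *The proposal $r_{\rm VI}=\mathcal N(\mu,\Sigma)$ is regular. The function $f(g)=\log(\pi/r_{\rm VI})(\mu+\Sigma^{1/2}g)$ has $f_1=f_2=0$.*

*Proof.* The first-order conditions are $\mathbb E\nabla V=0$ and $\mathbb E\nabla^2V=\Sigma^{-1}$, with expectations under $r_{\rm VI}$. They say that $\mathbb E\nabla f=0$ and $\mathbb E\nabla^2f=0$.

By convexity and Gaussian integration by parts,

$$\mathbb EV\le\mathbb E[z\cdot\nabla V]=\mathrm{tr}(\Sigma\,\mathbb E\nabla^2V)=d.$$

So (8) gives $r_{\rm VI}(B^c)\le16d/\omega^2\to0$. Therefore $\|\Sigma^{-1}-I\|\le\varepsilon+L\,r_{\rm VI}(B^c)\to0$. Jensen's inequality gives $V(\mu)\le d$, so $|\mu|^2\le4d$ by (8). ∎

The next lemma shows that changing the Gaussian cannot cancel any of the remaining fluctuation.

**Lemma 12.** *Let $F(g)$ be orthogonal to all polynomials of degree at most 2, with $\|\nabla^2F\|\le\eta\to0$ and $\mathrm{Var}F\to v<\infty$. Let $Q(g)=\frac12g^\top Ag+b^\top g+b_0$, with $A$ symmetric and $\|A\|_F+|b|=O(1)$. If $Q$ converges in law, then $(F,Q)$ converges in law to an independent pair whose first component is $\mathcal N(0,v)$.*

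*Proof.* Write $g=W_1$ and $F=\int m_t\cdot dW_t$, as in Lemma 8. Here $m_t$ is an $\eta$-Lipschitz function of $W_t$, with $\mathbb Em_t=0$ and $\mathbb E\nabla m_t=0$. The Gaussian Poincaré inequality gives three facts.

- The norm $\|m\|=(\int|m_t|^2dt)^{1/2}$ is $\eta$-Lipschitz along Cameron–Martin shifts, so its variance is at most $\eta^2$. Hence $\|m\|^2\to v$ in probability.
- We have $\mathrm{Cov}(m_t)\preceq\eta^2I$, so $\mathbb E|Am_t|^2\le\eta^2\|A\|_F^2$.
- The variable $(AW_1+b)\cdot m_t$ has mean $t\,\mathrm{tr}(A\,\mathbb E\nabla m_t)=0$. Its variance is at most $2\mathbb E|Am_t|^2+2\eta^2\mathbb E|AW_1+b|^2=O(\eta^2)$.

Fix $\lambda$ and let $U=\lambda\int m_t\,dt$. By these facts,

$$Q(W_1+U)-Q(W_1)=(AW_1+b)\cdot U+\tfrac12U^\top AU\to0$$

in probability. The drift has linear growth, so Girsanov's theorem applies. For bounded Lipschitz $\phi$ it gives

$$\mathbb E\phi(Q(W_1))=\mathbb E\big[\phi(Q(W_1+U))\,e^{-\lambda F-\lambda^2\|m\|^2/2}\big].$$

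The exponentials are uniformly integrable by Lemma 8. So every subsequential limit satisfies $\mathbb E[\phi(Q)e^{-\lambda F}]=e^{\lambda^2v/2}\,\mathbb E\phi(Q)$ for all $\lambda$ and $\phi$. This identifies the limit. ∎

**Proof of Theorem 3.** (a) Let $r=\mathcal N(\mu,P^{-1})$ maximize $\int\tilde\pi^\beta r^{1-\beta}$, and let $\nu\propto\tilde\pi^\beta r^{1-\beta}$. Differentiating in the natural parameters of $r$ shows that $\nu$ has mean $\mu$ and covariance $P^{-1}$.

The Hessian of $-\log\nu$ lies between the two constant matrices $\beta(1\pm C\varepsilon)I+(1-\beta)P$. By the Brascamp–Lieb [4] and Cramér–Rao inequalities, the inverse covariance of $\nu$ lies between the same matrices. This inverse covariance is $P$, so $\|P-I\|\le C\varepsilon$.

Next, $\mathbb E_\nu\nabla\log\nu=0$ gives $\mathbb E_\nu\nabla\tilde V=0$. Since $|\nabla\tilde V(z)-z|\le C\varepsilon|z|$, we get $|\mu|\le C\varepsilon(|\mu|+2\sqrt d)$. Thus $r$ is regular. Lemma 10 and $\mathrm{KL}(r\|\pi)\ge\kappa^*$ now prove (a) with $\tilde\pi$ in the integral.

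For any Gaussian $r'$, splitting the integral over $B$ and $B^c$ gives

$$\int\pi^\beta r'^{\,1-\beta}\le(1+o(1))\int\tilde\pi^\beta r'^{\,1-\beta}+e^{-c\beta\omega^2}.$$

The last term is negligible because $1+\kappa^*=o(\omega^2)$.

(b) If $r=\sum_j\alpha_jr_j$, then $r^{1-\beta}\le\sum_j\alpha_j^{1-\beta}r_j^{1-\beta}$ and $\sum_j\alpha_j^{1-\beta}\le J^\beta$. So (5) and (a) give, for each fixed $\beta$,

$$\mathrm{Err}_K(r)\ge(1-\beta)\kappa^*-(\beta^{-1}-1)\log K-\log J-o(1+\kappa^*).$$

Optimize over $\beta$ as in Lemma 9.

(c) Theorem 2(b) for $r_{\rm VI}$ gives the upper bound. If $\kappa^*\to\infty$, the lower bound follows from (b) and (2). If $\kappa^*$ is bounded and $K\to\infty$, then $g_K(\kappa^*)\to0$ by the law of large numbers and (7), so there is nothing to prove.

It remains to treat fixed $K$ and $\kappa^*\to\kappa<\infty$. We need only consider Gaussians $r$ with $\mathrm{Err}_K(r)\le\kappa^*$. For these, (5) gives $\int\sqrt{\pi r}\ge c_1$ for some $c_1>0$ depending on $K$ and $\kappa$.

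Let $w=\pi/r_{\rm VI}$. Theorem 2(d) and Markov's inequality give $\pi(w>t)\le O(1/t)+o(1)$. Also

$$\int\sqrt{\pi r}\le\sqrt t\int\sqrt{r_{\rm VI}\,r}+\sqrt{\pi(w>t)}.$$

Taking $t$ large shows that $\int\sqrt{r_{\rm VI}\,r}$ is bounded away from zero.

Choose coordinates with $r_{\rm VI}=\mathcal N(0,I)$ and $r=\mathcal N(\mu,\mathrm{diag}(s_j^2))$. Then

$$-\log\int\sqrt{r_{\rm VI}\,r}=\sum_j\Big[\tfrac12\log\cosh(\log s_j)+\frac{\mu_j^2}{4(1+s_j^2)}\Big].$$

So $\sum_j\log^2s_j$ and $|\mu|$ are bounded. It follows that $Q=\log(r/r_{\rm VI})$ is a quadratic with $\|A\|_F+|b|=O(1)$, and that both KL divergences between $r$ and $r_{\rm VI}$ are bounded. Under $r_{\rm VI}$, therefore, $Q$ is tight and $e^Q$ is uniformly integrable.

Let $F$ be $\log(\tilde\pi/r_{\rm VI})$ minus its Hermite components of degree at most 2. Its Hessian is uniformly $o(1)$. By Lemmas 10 and 11, $\log w-(F-\kappa)\to0$ in $L^2(r_{\rm VI})$. By Lemma 12 and Theorem 2(a), along a subsequence $(\log w,Q)$ converges under $r_{\rm VI}$ to an independent pair with first component $\mathcal N(-\kappa,2\kappa)$.

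Under $r$, the limit law is multiplied by $e^Q$. It is again the law of an independent pair $(G,Q')$, with $G\sim\mathcal N(-\kappa,2\kappa)$ and $\mathbb Ee^{-Q'}=1$.

Now $\pi/r=we^{-Q}$. The positive part of $\log(R_K/\mathrm{PPD})$ is uniformly integrable, because the ratio has mean one. Apply Fatou's lemma, and then Jensen's inequality in the variables $Q_k'$:

$$\liminf\mathrm{Err}_K(r)\ge-\mathbb E\log\frac1K\sum_ke^{G_k-Q'_k}\ge-\mathbb E\log\frac1K\sum_ke^{G_k}=g_K(\kappa).\qquad∎$$

## D Proof for Theorem 5 and Corollary 6

Put $s=d^3/N^2$ and $h=(d+\log N)/N$. Then $h\to0$ and $Nh^3\le4s+o(1)$. Let $X$ have rows $x_i^\top$, and let $X_S$ contain the rows indexed by $S$.

The log-Sobolev inequality implies a Poincaré inequality and uniformly sub-Gaussian marginals $x_i^\top v$ for $|v|=1$. In particular, $\mathbb E|x_i|^{2k}\le C_kd^k$, so $\kappa_N=O(s)$.

**Lemma 13.**

- *(a) With probability tending to one, $\|X_S\|^2\le C\big(d+|S|\log(eN/|S|)\big)$ for all nonempty $S$. On this event, $\|X\|^2\le CN$, $\max_i|x_i|^2\le CNh$, and $\sum_i(x_i^\top v)^4\le C(d^2+N)|v|^4$ for all $v$.*
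- *(b) $\sup_{|\theta|=1}N^{-3}\|\sum_i\theta_ix_i^{\otimes3}\|_F^2=O_P(h^3+\sqrt s/N)$.*
- *(c) $\mathbb E\langle A,x_i^{\otimes3}\rangle^2\le Cd\,\|A\|_F^2$ for every tensor $A$ of order three.*

*Proof.* (a) For fixed $S$ and unit $v$, we have $\sum_{i\in S}(x_i^\top v)^2\le C(|S|+t)$ with probability at least $1-e^{-t}$. Take $t=3d+2|S|\log(eN/|S|)$. A union bound over $S$ and over a $1/4$-net of size $9^d$ leaves failure probability at most $\sum_{k=1}^N(eN/k)^{-k}\to0$.

On this event, the $k$th largest value of $(x_i^\top v)^2$ is at most $C(d/k+\log(eN/k))$ for every unit $v$. Summing the squares gives the last bound.

(b) The supremum is the operator norm of the matrix with entries $(x_i^\top x_j/N)^3$. Its diagonal entries are at most $Ch^3$ by (a). For $i\ne j$, conditioning on $x_j$ gives $\mathbb E(x_i^\top x_j)^6\le Cd^3$. So the off-diagonal part has Frobenius norm $O_P(d^{3/2}/N^2)=O_P(\sqrt s/N)$.

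(c) We may assume that $A$ is symmetric, with matrix slices $A_j$. Write $x=x_i$, with coordinates $x^{(j)}$, and put $p_j=x^\top A_jx$ and $p=\sum_jx^{(j)}p_j$. The Poincaré inequality gives $\mathrm{Var}\,p_j\le C\|A_j\|_F^2$. Also $|\mathbb Ep_j|\le C\sqrt d\,\|A_j\|_F$. Since $\partial_jp=3p_j$, a second application gives $\mathrm{Var}\,p\le Cd\|A\|_F^2$. Finally, by Cauchy–Schwarz and $|\mathbb Ex|\le C_0$,

$$|\mathbb Ep|\le\sum_j|\mathrm{Cov}(x^{(j)},p_j)|+\sum_j|\mathbb Ex^{(j)}||\mathbb Ep_j|\le C\sqrt d\,\|A\|_F.\qquad∎$$

**Lemma 14.** *We have $|\hat z-z_0|=O_P(\sqrt{d/N})$ and $\|\hat H-H_0\|=o_P(N)$. The target is locally quadratic on events of probability tending to one.*

*Proof.* The vectors $\ell_i''(x_i^\top z_0)^{1/2}x_i$ are independent and sub-Gaussian. Bernstein's inequality on a $1/4$-net gives $\|\nabla^2V(z_0)-H_0\|=O_P(\sqrt{dN})$.

Let $\tau=(d/N)^{1/4}$, and work on the event of Lemma 13(a). If $|z-z_0|\le2\tau$, then the set $S=\{i:|x_i^\top(z-z_0)|>\sqrt\tau\}$ has at most $CN\tau$ elements. Use the bound on $\ell_i'''$ outside $S$ and the bound on $\ell_i''$ inside $S$. Uniformly in such $z$,

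$$\|\nabla^2V(z)-\nabla^2V(z_0)\|\le C\sqrt\tau\,\|X\|^2+C\|X_S\|^2=o(N).$$

Since $\mathbb E\nabla V(z_0)=0$, independence gives

$$\mathbb E|\nabla V(z_0)|^2\le\sum_i\mathbb E[\ell_i'(x_i^\top z_0)^2|x_i|^2]\le CNd.$$

The function $V$ is convex, and with probability tending to one it is $cN$-strongly convex on the ball above. So its minimizer lies within $O_P(\sqrt{d/N})=o_P(\tau)$ of $z_0$. Finally, $\nabla^2V\preceq CNI$ everywhere. Definition 1 thus holds with $\omega=c\tau\sqrt N$, for which $\omega^2/d=c^2\sqrt{N/d}\to\infty$. ∎

We choose these events so that $\varepsilon$ and $\omega$ are deterministic. Any selection of data sets from them is then a locally quadratic sequence. Theorems 2 and 3 therefore hold uniformly on these events.

Let $T(z)=\sum_i\ell_i'''(x_i^\top z)\,(H_0^{-1/2}x_i)^{\otimes3}$. This is the third derivative of $V$, standardized by $H_0$.

**Lemma 15.** *We have $\|T(z_0)\|_F^2=12\kappa_N+o_P(1+s)$ and $\mathbb E_{z\sim r_{\rm VI}}\|T(z)-T(z_0)\|_F^2=o_P(1+s)$.*

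*Proof.* Write $T(z_0)=\sum_iY_i$. The terms are independent, and $\sum_i\mathbb E\|Y_i\|_F^2=12\kappa_N$. By Lemma 13(c),

$$\mathbb E\langle A,Y_i\rangle^2\le C\,\frac d{N^3}\,\|A\|_F^2. \tag{10}$$

Hence $\|\mathbb EY_i\|_F^2\le Cd/N^3$, and $\|\sum_i\mathbb EY_i\|_F^2\le Cd/N\to0$. So we may replace $Y_i$ by $Z_i=Y_i-\mathbb EY_i$.

The diagonal sum $\sum_i\|Z_i\|_F^2$ has mean $12\kappa_N+o(1)$ and variance at most $CN(d/N)^6=o(s)$. By (10), the off-diagonal sum has second moment

$$2\sum_{i\ne j}\mathbb E\langle Z_i,Z_j\rangle^2\le\frac{Cd}{N^2}\sum_j\mathbb E\|Z_j\|_F^2=o(s).$$

This proves the first claim.

By Lemmas 11 and 14, $\mathbb E_{r_{\rm VI}}|z-z_0|^2=O_P(d/N)$. Since $\ell_i'''$ is Lipschitz,

$$\mathbb E_{r_{\rm VI}}\sum_i\big(\ell_i'''(x_i^\top z)-\ell_i'''(x_i^\top z_0)\big)^2\le C\|X\|^2\,\mathbb E_{r_{\rm VI}}|z-z_0|^2=O_P(d).$$

Lemma 13(b) now bounds the second quantity by $O_P\big(\frac dN(Nh^3+\sqrt s)\big)=o_P(1+s)$. ∎

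**Proof of Theorem 5.** Let $f$ and $\Sigma$ be as in Lemma 11. Since $f_1=f_2=0$, (9) gives

$$\tfrac16\|\mathbb E\nabla^3f\|_F^2\le\mathrm{Var}f\le\tfrac16\,\mathbb E\|\nabla^3f\|_F^2.$$

In the original coordinates, $-\nabla^3f$ is obtained from $T$ by applying $\Sigma^{1/2}H_0^{1/2}$ in each mode. By Lemmas 11 and 14, all singular values of this matrix are $1+o_P(1)$. So it changes Frobenius norms by a factor $1+o_P(1)$.

By Lemma 15, both bounds equal $2\kappa_N+o_P(1+s)$. Theorem 2(a) then gives $\kappa^*=\kappa_N+o_P(1+s)$. The error formulas follow from Theorems 2(b) and 3(c), since $g_K$ is 1-Lipschitz. ∎

**Proof of Corollary 6.** Here $\ell_i'=\sigma-y_i$, so $\ell_i''=\sigma'>0$, and $\ell_i'''=\sigma''$ vanishes only at zero. For unit $v$ and a large constant $t$,

$$\mathbb E[\sigma'(x_i^\top z_0)(x_i^\top v)^2]\ge\sigma'(t)\,\mathbb E[(x_i^\top v)^2\mathbf 1\{|x_i^\top z_0|\le t\}]\ge c.$$

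So $cNI\preceq H_0\preceq CNI$, as stated in Section 3.

The Paley–Zygmund inequality and sub-Gaussian tails give $\mathbb P(c\le|x_i^\top z_0|\le C)\ge c$. The Poincaré inequality gives $|x_i|^2\ge d/(2C_0)$ with probability $1-O(1/d)$. For bounded $d$, the first event already forces $|x_i|\ge c$. In either case,

$$\mathbb P\big(c\le|x_i^\top z_0|\le C,\ |x_i|^2\ge cd\big)\ge c. \tag{11}$$

Therefore $\kappa_N\ge cs$, and so $\kappa_N\asymp s$.

(a) We have $\mathrm{Err}_K(r)\le\mathrm{Err}_M(r)\le\mathrm{Err}_M(r_{\rm VI})\le\kappa^*=o_P(1)$.

(b) Take $\beta=1-\gamma/2$. By (5) and Theorem 3(a), conditionally on the data,

$$\mathbb E(R_K/\mathrm{PPD})^\beta\le e^{-(\gamma^2/4-o_P(1))\kappa_N}.$$

This proves the first claim. The second is Theorem 2(c).

(c) Pinsker's inequality gives $\mathrm{TV}(\pi,r_{\rm VI})\le\sqrt{\kappa^*/2}$. For every Gaussian $r$, Theorem 3(a) gives

$$\mathrm{TV}(\pi,r)\ge1-\int\sqrt{\pi r}\ge1-e^{-\kappa^*/4+o_P(1+\kappa^*)}.$$

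Combine these bounds with Theorem 5 and $\kappa_N\asymp s$. ∎

## E Proof for Theorem 7

Use the coordinates $\hat H^{1/2}(z-\hat z)$, and put $a_i=\hat H^{-1/2}x_i$ and $u_i=x_i^\top\hat z$. By Lemmas 13 and 14, with probability tending to one,

$$\max_i|a_i|^2\le Ch,\qquad\Big|\sum_i\theta_ia_i\Big|\le C|\theta|\ \text{ for all }\theta\in\mathbb R^N.$$

Both proposals have the form $\mathcal N(b,I)$. For $r_{\rm Lap}$ we have $b=0$. For $r_{\rm shift}$ we have $b=-\frac12\sum_i\ell_i'''(u_i)|a_i|^2a_i$, so $|b|^2\le CNh^2=o(d)$. Both are therefore regular.

The log weight is $f(g)=-V(b+g)+|g|^2/2+\text{const}$. Put $t_i=a_i^\top b$. Expand $\ell_i'$ around $u_i$, and use $\nabla V(0)=0$ and $\nabla^2V(0)=I$. This gives

$$-\mathbb E\nabla f=b+\tfrac12\sum_i\ell_i'''(u_i)|a_i|^2a_i+\sum_ie_ia_i,\qquad|e_i|\le C(t_i^2+|a_i|^3). \tag{12}$$

**Proof of (a).** Let $v=\hat H^{1/2}\hat z$, so that $a_i^\top v=u_i$ and $|v|\le C\sqrt N$. The function $\phi(u)=-u\sigma''(u)$ is bounded and Lipschitz, and it is positive for $u\ne0$. With $b=0$, (12) gives

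$$v^\top\mathbb E\nabla f=\tfrac12\sum_i\phi(u_i)|a_i|^2+O\Big(\sum_i|u_i||a_i|^3\Big).$$

We have $\sum_iu_i^2=O_P(N)$ and $\sum_i|a_i|^4=O_P(d^2/N)$. So the remainder is $O_P(\sqrt h\,d)=o_P(d)$. Replacing $u_i$ by $x_i^\top z_0$ in the main term costs at most

$$C\,|X(\hat z-z_0)|\Big(\sum_i|a_i|^4\Big)^{1/2}=o_P(d).$$

Next, $|a_i|^2\ge c|x_i|^2/N$. The sum $N^{-1}\sum_i\phi(x_i^\top z_0)|x_i|^2$ has mean at least $cd$ by (11), and variance $O(d^2/N)$. Hence $v^\top\mathbb E\nabla f\ge cd$ with probability tending to one.

By (9), $\mathrm{Var}f\ge|\mathbb E\nabla f|^2\ge cd^2/N$. Theorem 2(a) gives $\mathrm{KL}(r_{\rm Lap}\|\pi)\ge cd^2/N$. Theorem 2(b) and (2) complete the proof. ∎

**Proof of (b).** Now $Nh^3\to0$. By (9),

$$\mathrm{Var}f\le|\mathbb E\nabla f|^2+\tfrac12\|\mathbb E\nabla^2f\|_F^2+\tfrac16\,\mathbb E\|\nabla^3f\|_F^2.$$

*First term.* The first two terms on the right of (12) cancel. Lemma 13(a) gives

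$$\sum_it_i^4\le C|b|^4\,\frac{d^2+N}{N^2}\le C\big((Nh^3)^2+Nh^4\big).$$

So $|\mathbb E\nabla f|^2\le C(\sum_it_i^4+Nh^3)\to0$.

*Second term.* We have $-\mathbb E\nabla^2f=\sum_i\theta_ia_ia_i^\top$, where

$$\theta_i=\mathbb E\,\ell_i''(u_i+t_i+a_i^\top g)-\ell_i''(u_i)=O(|t_i|+h).$$

Thus $|\theta|^2\le C(|b|^2+Nh^2)\le CNh^2$. Let $G$ be the Gram matrix of the vectors $a_i$. Schur's inequality for the entrywise product gives $\|G\circ G\|\le\|G\|\max_iG_{ii}\le Ch$. Hence $\|\mathbb E\nabla^2f\|_F^2=\theta^\top(G\circ G)\theta\le CNh^3\to0$.

*Third term.* Since $\ell_i'''$ is bounded, Lemma 13(b) gives $\mathbb E\|\nabla^3f\|_F^2=O_P(Nh^3+\sqrt s)=o_P(1)$.

So $\mathrm{Var}f=o_P(1)$, and Theorem 2(a) gives $\mathrm{KL}(r_{\rm shift}\|\pi)=o_P(1)$. ∎
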